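# REMEMBER OR RECOMPUTE: TIME–MEMORY TRADEOFFS FOR CONTINUOUS CHAIN-OF-THOUGHT WITH LONG ANSWERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous chain-of-thought model can retrieve an earlier result from its cache or derive it again from the prompt. We determine the cost of deriving it again for two tasks with long outputs on $N$-node graphs. Our lower bounds are unconditional. They hold for causal softmax Transformers of any constant depth whose attention outputs are rounded to $N^{o(1)}$ bits per position. The prompt cache is free, and generated history may be evicted or compressed in any way.

First, listing the frontiers of breadth-first search on a write-only output requires the product of steps and retained bits to be at least $N^{2-o(1)}$, even when every frontier has at most three nodes. A two-block model of logarithmic width with a full cache takes $O(N)$ steps. Second, answering $R$ parity questions about the reachable set requires a product of at least $RN^{1-o(1)}$, even when earlier answers stay visible. This holds for $R$ from a constant multiple of $\log N$ to nearly linear, and sliding windows attain it up to a factor $N^{o(1)}$. On this task thinking needs no cached history, while fast readout needs $\Omega(R)$ retained bits. The case of a single yes/no answer remains open.

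## 1 INTRODUCTION

Coconut reasons by returning its last hidden state to its input (Hao et al., 2025). Zhu et al. (2025) showed that such a feedback vector can hold every node reached by a graph search. Anonymous (2026) gave a different construction, in which feedback holds only the current frontier and the key–value (KV) cache holds the earlier ones. That paper also found that trained models usually tolerate losing their latent history during thinking better than during answer readout.

These results do not show that history is necessary. Both constructions have width linear in the number of nodes, so one vector can hold the visited set. Masking experiments show what a particular trained model uses. Another model might discard its history and recompute from the prompt, which remains visible. The closest general separation, due to Zhang (2026), assumes $\mathsf P\not\subseteq\mathsf{DSPACE}(\mathrm{polylog}\,n)$. We therefore ask: *can a narrow Transformer replace its cached thoughts with a little more thinking?*

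For long outputs we prove that it cannot. Throughout, the lower bounds concern constant-depth causal softmax Transformers with $N^{o(1)}$ bits of attention output per position. We establish three results.

- **Frontier search needs history.** A model that retains $M\ge\log N$ bits and cannot reread its output needs $N^{2-o(1)}/M$ steps to list the frontiers of a sparse graph. With a full cache, $O(N)$ steps suffice. No cache policy improves on the full cache's memory cost, summed over steps, by more than a factor $N^{o(1)}$ (Theorem 1).
- **Visible answers do not replace history.** For $R$ parity questions about the reachable set, with $R$ from logarithmic to nearly linear, the optimal number of steps is $RN^{1\pm o(1)}/M$ for $M$ from polylogarithmic up to $R$. The model may reread all of its earlier answers (Theorem 2).
- **Thinking and readout have different needs.** On the second task, feedback alone suffices during thinking. After any fixed amount of thinking, a readout that spends one step per answer needs $\Omega(R)$ retained bits (Corollary 3).

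We know of no earlier unconditional tradeoff of this kind for multi-layer softmax Transformers with a visible prompt.

## 2 MOTIVATING OBSERVATIONS

Time–space tradeoffs for long outputs are classical (Borodin & Cook, 1982). Three features of Transformers prevent a direct transfer.

**Observation 1: Attention defeats classical hard problems.** Sorting requires a nearly quadratic time–space product on machines that read one symbol per step. One attention layer finds the successor of a number among $N$ distinct $O(\log N)$-bit numbers, using one head for each possible first differing bit. A Transformer therefore sorts in $O(N)$ steps while retaining $O(\log N)$ bits.

**Observation 2: The prompt cache has already done computation.** Keys and values late in the prompt depend on everything before them. Splitting the prompt between two communicating players therefore does not give them independent information. We use $L+1$ prompt segments against $L$ layers and remove one segment together with one layer at a time.

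**Observation 3: Answers are a form of memory.** A model that rereads its list of frontiers has the visited set. To allow rereading, we need answers that remain unpredictable given all earlier answers. We obtain them from an error-correcting code.

## 3 A TIME–MEMORY MODEL OF CONTINUOUS REASONING

### 3.1 Graph Tasks and the Recurrent Interface

**Graph tasks.** A prompt lists the edges of a directed graph on $N$ nodes in any order and ends with a root $r$:
$$\langle s\rangle,\ u_1,v_1,\langle e\rangle,\ u_2,v_2,\langle e\rangle,\ \ldots,\ \langle R\rangle,\ r .$$
Tokens are bit strings of polylogarithmic length, and $\log$ has base two. The frontier $F_c$ is the set of nodes at distance $c$ from $r$.

In *frontier listing*, the graph is acyclic, out-degrees are at most two, and every frontier has at most three nodes. The output is the sequence of nonempty frontiers, one symbol per frontier.

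In *parity questions*, the graph is acyclic with out-degrees at most one. Each node token contains a serial number and a subset of $d_0=\lceil\log N\rceil^2$ attributes. Just before $\langle R\rangle$, the prompt contains $R\le N$ numbered question tokens $S_0,\ldots,S_{R-1}\subseteq[d_0]$. The output is $y_0,\ldots,y_{R-1}$, where $y_j$ is the parity of the number of reachable nodes having every attribute in $S_j$.

**Prompt encoding.** The prompt passes through $L$ causal layers. The initial state at a position is any function of its token and index. At position $i$, a head computes
$$o_i=\frac{\sum_{j\le i}e^{s_{ij}}v_j}{\sum_{j\le i}e^{s_{ij}}}. \tag{1}$$
The score $s_{ij}$ is any real function of $i$, $j$ and their states in the preceding layer. The value $v_j$ is any vector function of $j$ and its state.

Equation (1) is evaluated exactly. Each coordinate is then rounded by a fixed nondecreasing map with at most $2^p$ values. The next state is any function of the previous state and the rounded outputs.

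The *bandwidth* $B$ is $p$ times the number of head output coordinates over all layers. A standard model of width $d$ has $B=Ldp$. Weights, normalization and feed-forward networks (FFNs) are unrestricted.

**Generation.** After step $t$, the model retains a binary string $\sigma_t$, with $\sigma_0$ empty. This string encodes the feedback vector and whatever generated history is kept.

Step $t$ runs $L$ attention layers of total bandwidth $B$. Each head attends to the entire prompt cache of its layer and to a finite list of further KV pairs. Its query and this list are arbitrary functions of $t$, $\sigma_{t-1}$ and the rounded outputs of earlier layers in the step. From $t$, $\sigma_{t-1}$ and all rounded outputs, the model computes $\sigma_t$, emits any number of output symbols, and may halt. It may use random coins. This covers continuous or discrete thoughts with sliding windows, adaptive eviction or summarization.

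Outputs are *write-only* unless stated otherwise. With *visible answers*, the emitted text is appended to the prompt and encoded by the same causal layers. Later steps know this text and attend to its cache at no charge. Any further information in generated KV entries counts toward $\sigma_t$.

**Cost.** A run is *correct* if it halts having emitted the required sequence. For a run of $T$ steps, put
$$\mu_t=\max\{|\sigma_t|,\log N\},\qquad \mathrm{CM}=\sum_{t=1}^{T}\mu_t .$$
This is its *cumulative memory*. If the model never retains more than $M\ge\log N$ bits, then $TM\ge\mathrm{CM}$.

### 3.2 Tradeoffs for Frontier Updates and Answer Readout

Our upper bounds use two attention blocks, $O(1)$ heads, precision $O(\log N)$, and positionwise ReLU networks of polylogarithmic size.

**Theorem 1.** *Frontier listing satisfies the following.*

i. ***Full history.*** *A two-block model of width $O(\log N)$ solves every instance in $O(N)$ steps, with $\mathrm{CM}=O(N^2\log N)$.*

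ii. ***Any cache policy.*** *Fix $L\ge1$. There is $c_L>0$ such that, for all large $N$ and $1\le B\le N^{1/(3L)}$, some distribution on instances has this property. With probability at least $1-1/N$, any given $L$-layer model of bandwidth $B$ with write-only output is incorrect or has*
$$\mathrm{CM}\ \ge\ \frac{c_L\,N^2}{(B\log N)^{2L+1}} .$$

The emission rule is arbitrary, so part (ii) also applies when an external probe decodes the frontiers in order from the model's current activations.

**Theorem 2.** *Parity questions satisfy the following.*

i. ***History only at readout.*** *A two-block model of width $O(\log^2N)$ solves every instance with $O(N)$ thinking steps followed by one step per answer. During thinking it needs no access to earlier generated positions.*

ii. ***Sliding windows.*** *For $1\le W\le R$, a two-block model of width $O(\log^2N)$ that keeps its last $2W$ generated positions solves every instance in $O(NR/W)$ steps. It retains $O(W\log^2N)$ bits.*

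iii. ***Any cache policy.*** *Fix $L\ge1$ and $B=N^{o(1)}$. There is $\tau=N^{1-o(1)}$ such that, for all large $N$ and $2^{15}\log N\le R\le\tau$, some distribution on instances has this property. With probability at least $1-1/N$, any given $L$-layer model of bandwidth $B$, even with visible answers, is incorrect or has $\mathrm{CM}\ge2^{-15}\tau R$.*

The proof also gives bounds when memory is restricted only at selected times.

**Corollary 3.** *In the setting of Theorem 2(iii), each of the following holds with probability at least $1-1/N$.*

i. ***Readout.*** *Suppose the model thinks silently for a fixed number of steps, however large, and then answers correctly within $\tau$ further steps. Then its state at the end of thinking has more than $2^{-14}R$ bits.*

ii. ***Discarding thoughts between answers.*** *Suppose the run is correct, emits at most one answer per step, and retains at most $M$ bits after each answering step, for an integer $M\ge\log N$. Then $T\ge\tau\lfloor R/(2^{14}M)\rfloor$, however much memory it uses between answers.*

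For $R=\lfloor\sqrt N\rfloor$, for example, masking history during thinking is harmless by Theorem 2(i). A readout with one step per answer that inherits only $N^{o(1)}$ bits, such as one latent position, fails for every choice of weights.

## 4 PROVING THE TRADEOFFS

We first build parities that are hard to predict from the prompt cache. We then show that unpredictable outputs force memory, and encode the parities in graphs. Appendices A–C prove the lemmas, and Appendix D gives the upper bounds.

### 4.1 Parities Hidden from the Prompt Cache

**A forest of random bits.** Given $0<\delta\le1$, set
$$k=\big\lceil 4^{L+6}B\ln(2N)/\delta\big\rceil, \tag{2}$$
and let $m$ be the largest power of two with $16mk^L\le N$. Take $m$ complete $k$-ary trees of height $L$. This forest has at most $N/8$ vertices. Let $V_\ell$ be the vertices at height $\ell$, and identify the roots $V_L$ with $\{0,\ldots,m-1\}$.

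Give every vertex an independent uniform bit $a_v$. Over $\mathbb F_2$, define
$$x_v=a_v\ \text{ for a leaf},\qquad x_v=a_v\sum_{u\text{ child of }v}x_u\ \text{ otherwise}.$$
For $I\subseteq V_\ell$, write $\chi_I=(-1)^{\sum_{v\in I}x_v}$.

A prompt is *layered* if it is a concatenation $P_0P_1\cdots P_L$, where $P_\ell$ has fixed length and depends only on the bits of $V_\ell$, and $|P_\ell|\le12|V_\ell|$ for $\ell\ge1$.

**Tests.** The *record* $\rho_j^{\ell}$ of prompt position $j$ consists of its token and its rounded attention outputs in layers $1,\ldots,\ell$. Together with $j$, it determines the states at that position through layer $\ell$. For $\ell\ge1$, a *level-$\ell$ test* is a predicate
$$\sum_{j\in P_0\cdots P_\ell}\varphi_j(\rho_j^{\ell-1})\ \ge\ \theta, \tag{3}$$
with arbitrary real functions $\varphi_j$ and real $\theta$. A *level-$\ell$ tree* is a decision tree of such tests. A level-0 tree is a constant.

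Comparing a coordinate of (1) with $\theta$ amounts to comparing $\sum_je^{s_{ij}}(v_j-\theta)$ with zero. Strict comparisons are obtained by changing signs. Binary search therefore finds a rounded coordinate with $p$ comparisons. Terms from known KV pairs can be moved into the threshold. Hence **one generation step from a known state, or the encoding of one further visible answer symbol, takes at most $B$ level-$L$ tests.**

**Lemma 4.** *For a layered prompt, every level-$L$ tree $\mathcal D$ of depth at most $Q$ with leaf values in $[-1,1]$, and every $I\subseteq V_L$ with $|I|\ge\delta m$, satisfy*
$$|\mathbb E[\mathcal D\chi_I]|\le2(2N)^Qe^{-|I|/16}.$$

The proof removes the last segment by Cauchy–Schwarz. That segment is short, so two copies of its records can be computed with few tests of the next lower level.

### 4.2 From Unpredictability to Memory

Suppose a layered prompt determines bits $y_0,\ldots,y_{R-1}$, with $R\le N$, and a correct run emits them in order. For write-only output, we allow a fixed map from each output symbol to one bit or to nothing.

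An *aligned interval* is a set $J=\{iK,\ldots,(i+1)K-1\}\subseteq\{0,\ldots,R-1\}$, where $K\ge2$ is a power of two. Call $y$ *$Q$-unpredictable* if, for every aligned interval and every level-$L$ tree $\mathcal D$ of depth at most $Q$ with leaves in $\{0,1\}^K$,
$$\Pr[\mathcal D=y_J]\le3e^{-K/256}. \tag{4}$$
Call it *strongly $Q$-unpredictable* if (4) holds even when the tree is chosen as a function of the bits $y_{<J}$ preceding $J$.

**Lemma 5.** *Let $N\ge4$ and let $1\le\tau\le N$ be an integer. Suppose that output is write-only and $y$ is $\tau B$-unpredictable, or that answers are visible and $y$ is strongly $(\tau+R)B$-unpredictable.*

i. *Fix a set $\mathcal T$ of at most $2N^2$ times. With probability at least $1-1/N$, either the run is incorrect or, for every $t\in\mathcal T$ with $t<T$, it emits fewer than $2^{14}\mu_t$ bits of $y$ in steps $t+1,\ldots,t+\tau$.*

ii. *If $R\ge2^{15}\log N$, then with probability at least $1-1/N$ the run is incorrect or has $\mathrm{CM}\ge2^{-15}\tau R$.*

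### 4.3 Two Graph Families

**Parity gadget.** For each forest vertex $v$ and each $b\in\{0,1\}$, create graph nodes $v^{\rm in}_b$ and $v^{\rm out}_b$.

- A leaf has the *variable edges* $v^{\rm in}_b\to v^{\rm out}_{b+a_v}$.
- A vertex with children $u_1,\ldots,u_k$ has the variable edges $v^{\rm in}_b\to(u_1)^{\rm in}_b$ if $a_v=1$, and $v^{\rm in}_b\to v^{\rm out}_b$ if $a_v=0$.
- It also has the fixed edges $(u_i)^{\rm out}_b\to(u_{i+1})^{\rm in}_b$ for $i<k$, and $(u_k)^{\rm out}_b\to v^{\rm out}_b$.

The gadget is acyclic with out-degrees at most one. By induction on height, the walk from $v_b^{\rm in}$ leaves through $v^{\rm out}_{b+x_v}$.

All edges added below are fixed. Put $\langle s\rangle$ and all fixed edges in $P_0$, and put the variable edges of $V_\ell$ in $P_\ell$. Append the questions, if any, and the last two tokens to $P_L$. Each forest vertex contributes six tokens of variable edges, so the prompt is layered when there are at most $m$ questions. Both families have at most $N/2+4m+2\le N$ nodes, and we pad with isolated nodes.

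**Frontier family.** Take $\delta=1/8$ and $r=0^{\rm in}_0$. Join consecutive roots by $u^{\rm out}_b\to(u+1)^{\rm in}_b$. Give each such $u_b^{\rm out}$, for $0\le u<m$, an edge to a new sink $\mathrm{tag}(u,b)$. The walk visits $u^{\rm out}_{p_u}$, where $p_u=x_0+\cdots+x_u$, so the search first reaches the tags $\mathrm{tag}(u,p_u)$.

Connect both exits of the last gadget to the start of a new path $w_0\to\cdots\to w_{m+1}$. Let $\pi$ reverse the $\log m$ binary digits of an index. For $0\le j<m$, add a node $g_j$ and the edges
$$w_j\to g_j,\qquad g_j\to\mathrm{tag}(\pi(j),0),\qquad g_j\to\mathrm{tag}(\pi(j),1).$$

Up to the depth of $w_0$, each frontier has one node of the walk and at most one tag. Each later frontier has at most one node of each type $w$, $g$ and tag. The instance is therefore legal.

Put $y_j=p_{\pi(j)}$. When $g_j$ is expanded, exactly one of its two tags has already been visited. The frontier containing $w_{j+2}$ contains the other, $\mathrm{tag}(\pi(j),1-y_j)$. Thus a correct listing emits $y_0,\ldots,y_{m-1}$ under a fixed map on symbols.

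**Lemma 6.** *In the frontier family, $y$ is $Q$-unpredictable whenever $Q\ln(2N)\le m/256$.*

*Proof of Theorem 1(ii).* We have $m=\Theta_L(N/(B\log N)^L)\ge N^{2/3-o(1)}$. Set $R=m$ and $\tau=\lfloor m/(256B\ln(2N))\rfloor$, which is positive for large $N$. Lemmas 5(ii) and 6 give $\mathrm{CM}\ge2^{-15}\tau m$, which is the stated bound. ∎

**Question family.** Take $s=\lceil\log N/\log\log N\rceil$, $\delta=2^{-s-1}$ and $r=0^{\rm in}_0$. Join consecutive roots by $u^{\rm out}_b\to(u+1)^{\rm in}_0$. Then $u_1^{\rm out}$ is reachable exactly when $x_u=1$. Give it an attribute set $\alpha_u$, and give all other nodes the empty set. For nonempty questions,
$$y_j=\sum_{u=0}^{m-1}x_u\,\mathbf 1[S_j\subseteq\alpha_u]\pmod 2. \tag{5}$$

**Lemma 7.** *For large $N$ and $R\le\delta m/64$, there are fixed nonempty questions and fixed attribute sets for which $y$ is strongly $Q$-unpredictable whenever $Q\ln(2N)\le\delta m/32$.*

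*Proof of Theorem 2(iii).* Here $\delta=N^{-o(1)}$, so $k=N^{o(1)}$ and $m=N^{1-o(1)}$. Set $\tau=\lfloor\delta m/(64B\ln(2N))\rfloor=N^{1-o(1)}$. If $R\le\tau$, then $(\tau+R)B\ln(2N)\le\delta m/32$. Apply Lemmas 7 and 5(ii). ∎

*Proof of Corollary 3.* For (i), apply Lemma 5(i) to the single time $t$ at which thinking ends. It gives $R<2^{14}\mu_t$. Since $R\ge2^{15}\log N$, we have $\mu_t=|\sigma_t|$.

For (ii), we may assume $T\le N^2$. Take $\mathcal T=\{0,\ldots,N^2\}$ and $G=2^{14}M$. Let $t_j$ be the time of the $j$th answer, with $t_0=0$. Lemma 5(i) gives $t_{j+G}>t_j+\tau$ whenever $j+G\le R$. Sum over $j=0,G,2G,\ldots$. ∎

## 5 OTHER RELATED WORK

**Limits of Transformer reasoning.** Chen et al. (2024) proved unconditional size lower bounds for multi-layer decoders without chain-of-thought. We take from them the idea of exploiting causality with prompt segments of decreasing length. Amiri et al. (2025) bound reasoning length under hard attention. Zhang's (2026) separation applies to decision problems and quasi-polynomially many steps. It is conditional, and its prompt keys and values depend only on individual tokens and positions. Nadgir et al. (2026) find that short windows preserve much benchmark accuracy when the prompt stays visible. Theorem 2 gives a task on which the cost of such windows is determined up to $N^{o(1)}$.

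**Time–space tradeoffs.** Cutting a computation into short slices and guessing their initial states is the method of Borodin & Cook (1982). Beame et al. (1994) applied it to communication, and Klauck (2004) derived such tradeoffs from discrepancy. Beame & Kornerup (2023) extended the method to cumulative memory. Lemma 5 adapts these ideas.

Repeated Cauchy–Schwarz follows Babai et al. (1992). Bit reversal appears in pebbling tradeoffs (Lengauer & Tarjan, 1982). Both it and path encodings of prefix sums appear in dynamic lower bounds (Pătraşcu & Demaine, 2006). Our additions are the correlation bound against a multi-layer prompt cache and the graph families, including the one that withstands visible answers.

## 6 CONCLUDING REMARKS

For narrow Transformers of constant depth, cached thoughts can save a nearly linear factor in reasoning steps. Free access to the prompt does not remove this gap, and on parity questions neither does free access to earlier answers.

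The hard graphs and their edge order depend on $L$ and $B$. The bounds weaken as $B$ grows and say nothing about models of linear width. They also require long outputs, and we have not proved a comparable separation for one yes/no answer. Our model simulates branching programs step for step. A bound of $n^{1+\varepsilon}$ steps on prompts of length $n$, for an explicit decision problem with polylogarithmic memory, would therefore far exceed the branching-program bounds known to us (Beame et al., 2003). Short-output tradeoffs do exist in query models (Hao, Huang & Liu, 2026), and extending them to softmax attention is a natural next problem.

## A PROOF OF THE CORRELATION BOUND

We prove Lemma 4 by induction. Put $\delta_\ell=4^{\ell-L}\delta$. The claim at level $\ell$ is that
$$|\mathbb E[\mathcal D\chi_I]|\le2(2N)^Qe^{-|I|/16} \tag{6}$$
for every level-$\ell$ tree of depth at most $Q$ with values in $[-1,1]$ and every $I\subseteq V_\ell$ with $|I|\ge\delta_\ell|V_\ell|$.

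At level 0, the tree is constant and $I$ is nonempty, so the expectation is zero. Now let $\ell\ge1$. Write $Z$ for the bits at heights below $\ell$ and $A$ for those at height $\ell$. Let
$$\rho(Z,A)=(\rho_j^{\ell-1})_{j\in P_\ell}$$
be the records of segment $P_\ell$.

**Step 1: Factor the tests.** Call $f(Z)g(\rho)$ a *product* if $|f|,|g|\le1$. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

By causality, the terms of (3) in $P_0\cdots P_{\ell-1}$ depend only on $Z$. A test therefore has the form $\xi(Z)\ge\zeta(\rho)$. There are at most $N/8$ random bits, so $\xi$ and $\zeta$ together take at most $2^b$ values for some integer $b\le N-1$. Replace each value by its rank among these, written with $b$ binary digits. Then
$$\mathbf 1[\xi<\zeta]=\sum_{i=1}^b\mathbf 1[\xi_{<i}=\zeta_{<i}]\,\mathbf 1[\xi_i=0]\,\mathbf 1[\zeta_i=1].$$
If $\epsilon$ assigns independent uniform signs to strings, then
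$$\mathbf 1[\xi_{<i}=\zeta_{<i}]=\mathbb E_\epsilon[\epsilon(\xi_{<i})\epsilon(\zeta_{<i})].$$
So the indicator of either outcome of a test is a combination of products with weight at most $b+1\le N$.

Multiplying along each path and summing over at most $2^Q$ leaves expresses $\mathcal D$ as a combination of products with weight at most $(2N)^Q$. It remains to show that every product satisfies
$$|\mathbb E[f(Z)g(\rho)\chi_I]|\le2e^{-|I|/16}. \tag{7}$$

**Step 2: Compute the last segment one level lower.** Fix $A$, and hence the tokens of $P_\ell$. We claim that $\rho(Z,A)$ is computed by a level-$(\ell-1)$ tree of depth at most $B|P_\ell|$.

For $\ell=1$, the records are the known tokens. Otherwise, process the layers $h=1,\ldots,\ell-1$ in order. Before layer $h$, the states of all positions in $P_\ell$ through layer $h-1$ are known. Consider a comparison used to round an attention output at one of these positions. Its terms from $P_\ell$ are known constants. Its remaining terms are functions of $\rho_j^{h-1}$ for $j\in P_0\cdots P_{\ell-1}$. Since $h-1\le\ell-2$, this is a level-$(\ell-1)$ test. Each position needs at most $B$ comparisons in total, proving the claim.

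**Step 3: Remove the last segment.** Let $A'$ be an independent copy of $A$. Cauchy–Schwarz gives
$$\big(\mathbb E[fg\chi_I]\big)^2\le\mathbb E_{A,A'}\mathbb E_Z\big[g(\rho(Z,A))\,g(\rho(Z,A'))\,\chi_I(Z,A)\,\chi_I(Z,A')\big]. \tag{8}$$
By the definition of $x_v$, the product of the last two factors is $\chi_{I'}(Z)$, where $I'$ consists of the children of those $v\in I$ with $A_v\ne A'_v$.

By Hoeffding's inequality, fewer than $|I|/4$ vertices of $I$ differ with probability at most $e^{-|I|/8}$. For such pairs, bound the inner expectation by one. For every other pair,
$$|I'|\ge k|I|/4\ge\delta_{\ell-1}|V_{\ell-1}|.$$
By Step 2, the product of the two $g$ factors is computed by a level-$(\ell-1)$ tree with values in $[-1,1]$ and depth at most
$$2B|P_\ell|\le24B|V_\ell|\le24\cdot4^LB|I|/\delta.$$
The induction hypothesis and (2) bound the inner expectation by
$$2\exp\!\left(\frac{24\cdot4^LB\ln(2N)}{\delta}|I|-\frac{k|I|}{64}\right)\le2e^{-|I|/8}.$$
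Thus (8) is at most $3e^{-|I|/8}$. Taking square roots proves (7), and hence (6). ∎

## B PROOF OF THE MEMORY BOUND

We prove Lemma 5. Fix the model's coins, which are independent of the prompt. Averaging over them preserves both conclusions.

**Part (i).** Fix a power of two $K$ with $4096\log N\le K\le R$. Consider a tuple $(t,\sigma,q,J)$, where $t\in\mathcal T$, $|\sigma|\le K/512$, $J$ is an aligned interval of length $K$, and $0\le q\le\min J$.

The tuple defines a predictor. It simulates steps $t+1,\ldots,t+\tau$ from state $\sigma$ and numbers the emitted bits starting at $q$. It stops early if the model halts or bit $R-1$ is emitted. It returns the bits numbered by $J$, filling missing entries with zeros.

For write-only output, this is a level-$L$ tree of depth at most $\tau B$. For visible answers, it takes the first $q$ bits of $y_{<J}$ as the text already emitted. Encoding these and the newly emitted bits takes at most $RB$ further tests. In either case, (4) bounds its success probability by $3e^{-K/256}$.

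There are at most $2N^2\cdot2^{K/512+1}\cdot N^2$ tuples. The probability that any of their predictors succeeds is at most
$$12N^4\,2^{-K/512}\le12N^{-4}.$$
Summing over at most $N$ values of $K$ gives at most $1/N$.

Suppose that no predictor succeeds and that the run is correct. For $t\in\mathcal T$ with $t<T$, let $K$ be the least power of two that is at least $4096\mu_t$. Then $2K<2^{14}\mu_t$. If the next $\tau$ steps emitted at least $2^{14}\mu_t$ bits, their indices would contain an aligned interval $J$ of length $K$. The predictor with $\sigma=\sigma_t$ and the true value of $q$ would reproduce these steps and succeed, a contradiction.

**Part (ii).** If $T>N^2$, then $\mathrm{CM}>N^2\ge\tau R$. Otherwise use part (i) with $\mathcal T=\{0,\ldots,N^2\}$. For each $a\in\{1,\ldots,\tau\}$, the slices of $\tau$ steps following times $0,a,a+\tau,a+2\tau,\ldots$ cover the run. Therefore
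$$R\le2^{14}\Big(\log N+\sum_{\substack{1\le t<T\\ t\equiv a\ (\mathrm{mod}\ \tau)}}\mu_t\Big).$$
Since $R\ge2^{15}\log N$, the inner sum is at least $2^{-15}R$. Adding over $a$ gives $\mathrm{CM}\ge2^{-15}\tau R$. ∎

## C UNPREDICTABILITY OF THE TWO GRAPH FAMILIES

### C.1 Frontier Listing

We prove Lemma 6. Let $J$ be an aligned interval of length $K$. Its indices share their high digits and range over all low digits. After reversal,
$$\pi(J)=\{u_0,\ldots,u_{K-1}\},\qquad u_i=u_0+im/K.$$
Choose a uniformly random subset $U\subseteq J$. Then $\sum_{j\in U}y_j=\sum_{v\in I(U)}x_v$, where $v\in I(U)$ exactly when an odd number of $j\in U$ have $\pi(j)\ge v$.

For $1\le i<K$, the interval $(u_{i-1},u_i]$ lies in $I(U)$ exactly when $\pi(U)$ contains an odd number of $u_i,\ldots,u_{K-1}$. These $K-1$ parities are independent uniform bits. Except with probability at most $e^{-(K-1)/8}\le e^{-K/16}$, at least $(K-1)/4$ of them equal one. In that case $|I(U)|\ge m/8$.

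For a predictor $\mathcal D$ with output coordinates $\mathcal D_j$,
$$\Pr[\mathcal D=y_J]=\mathbb E_U\,\mathbb E\big[(-1)^{\sum_{j\in U}\mathcal D_j}\chi_{I(U)}\big].$$
For fixed $U$, the first factor is computed by the same tree with relabeled leaves. Lemma 4 and $K\le m$ give
$$\Pr[\mathcal D=y_J]\le e^{-K/16}+2e^{m/256-m/128}\le3e^{-K/256}.\qquad∎$$

### C.2 Parity Questions

We prove Lemma 7.

**Choosing questions and attributes.** For large $N$, we have $\binom{d_0}{s}\ge(d_0/s)^s\ge(\log N)^s\ge N$. Choose distinct $s$-element sets $S_0,\ldots,S_{R-1}$. For nonzero $c\in\mathbb F_2^R$,
$$f_c(z)=\sum_jc_j\prod_{i\in S_j}z_i$$
is a nonzero multilinear polynomial of degree $s$. It equals one on at least a $2^{-s}=2\delta$ fraction of the cube. This is the Reed–Muller distance bound: after fixing the variables outside one of its monomials in any way, that monomial survives, so the restriction is nonzero somewhere.

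Choose the $\alpha_u$ independently and uniformly, identifying sets with indicator vectors. Put $I(c)=\{u:f_c(\alpha_u)=1\}$. The Chernoff bound gives $\Pr[|I(c)|<\delta m]\le e^{-\delta m/4}$. Since $2^Re^{-\delta m/4}<1$, we can fix attributes with $|I(c)|\ge\delta m$ for every nonzero $c$.

By (5), $(-1)^{\langle c,y\rangle}=\chi_{I(c)}$. Lemma 4 now shows that every tree $\mathcal E$ of depth at most $Q$ with values in $[-1,1]$ satisfies
$$\big|\mathbb E[\mathcal E\,(-1)^{\langle c,y\rangle}]\big|\le2e^{-\delta m/32}\le2e^{-2R}\qquad(c\ne0). \tag{9}$$

**Allowing earlier answers.** Let $J$ have length $K$, and put $q=\min J$ and $h=q+K\le R$. Let $\mathcal D_\eta$ be the predictor used when $y_{<q}=\eta$. For each $\eta$,
$$\mathbf 1[y_{<h}=(\eta,\mathcal D_\eta)]=2^{-h}\sum_{c\in\mathbb F_2^h}(-1)^{\langle c,(\eta,\mathcal D_\eta)\rangle}(-1)^{\langle c,y_{<h}\rangle}.$$
The term $c=0$ contributes $2^{-h}$. By (9), the other terms together contribute at most $2e^{-2R}\le2\cdot2^{-h}$ in expectation. Summing over the $2^q$ values of $\eta$ bounds the success probability by $3\cdot2^{-K}\le3e^{-K/256}$. ∎

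## D CONSTRUCTION OF THE TWO-BLOCK TRANSFORMERS

### D.1 Attention Primitives

All runs below have $\mathrm{poly}(N)$ positions. Positions, tokens, counters and type flags are stored as vectors of signs. Positionwise ReLU networks before the first attention layer and after each layer compute the Boolean functions described below and prepare queries, keys and values. Polylogarithmic size suffices, because ReLU networks simulate Boolean gates and extract the digits of an $O(\log N)$-bit number exactly. They also cancel the residual through $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$, as in Anonymous (2026).

A *pattern* $\psi$ has entries in $\{-1,0,1\}$. It *matches* a sign vector $\kappa_j$ if they agree wherever $\psi$ is nonzero. Let position $j$ have an integer priority $\omega_j\in[0,H)$, where $H=\mathrm{poly}(N)$. Use the score
$$\beta\big(H\langle\psi,\kappa_j\rangle+\omega_j\big),$$
and give the initial token the score $\beta(H\|\psi\|_1-1)$. These scores are inner products with the query $(\psi,\|\psi\|_1,1)$. Every match scores above the initial token, and every nonmatch scores below it. With a sufficiently large $\beta=O(\log N)$, the attention mass outside the maximum score is below any prescribed inverse polynomial.

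**Select.** The head returns the value at a match of highest priority, or a default value from the initial token if there is no match. In our uses, tied matches have equal values. Rounding makes the result exact.

**Count.** Set all priorities to zero and give the initial token the same score as a match. Give it value one and all other positions value zero. With $c$ matches, the output approximates $1/(c+1)$. Precision $O(\log N)$ determines $c$.

In every construction, Block 1 selects the two tokens preceding each $\langle e\rangle$ and stores the edge there. The first generation step selects the root, and feedback carries all later counters.

### D.2 Frontier Listing

We prove Theorem 1(i). Let $C_0=\{r\}$, and let $C_c$ be the out-neighbors of $F_{c-1}$. Then $|C_c|\le6$. Since $F_c\subseteq C_c\subseteq F_0\cup\cdots\cup F_c$, we have
$$F_c=C_c\setminus\bigcup_{c'<c}C_{c'}.$$
The input for depth $c$ holds $c$ and six slots listing $C_c$, with blanks as needed.

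**Block 1.** For each pair of slots $(i,i')$, a head selects the smallest depth whose input has the current slot-$i$ node in slot $i'$. A node belongs to $F_c$ exactly when none of its six heads returns a depth below $c$. The FFN removes the other nodes and any duplicates.

**Block 2.** For each of the at most three frontier nodes, two heads select its smallest and largest out-neighbor from the stored edges. The FFN halts if $F_c$ is empty. Otherwise it emits $F_c$ and feeds back $C_{c+1}$.

The run takes at most $N+2$ steps. Each cached position is described by $O(\log N)$ bits, so $\mathrm{CM}=O(N^2\log N)$. ∎

### D.3 Parity Questions

**History only at readout.** We prove Theorem 2(i). During thinking, feedback holds the current node, and Block 2 selects its successor from the prompt. The graph is acyclic, so each reachable node is the input of exactly one thinking step. No earlier generated position is needed.

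For answer $j$, Block 1 selects $S_j$. Block 2 counts the thinking positions whose node has every attribute in $S_j$, which is a pattern match. The FFN emits the parity. ∎

**Sliding windows.** We prove Theorem 2(ii). Process the questions in batches of at most $W$. For each batch, restart at the root and run $\lceil N/W\rceil$ rounds. Feedback carries the root, the current node and a global round number. A round has two parts.

1. Take $W$ walk steps, using blanks after the path ends.
2. Take $W$ update steps. The $i$th selects the $i$th question of the batch in Block 1, and idles if there is none. In Block 2, it counts the matching walk positions of this round and selects that question's running parity from the previous round. The running parity is zero in the first round of a batch.

An update step places the new parity in its feedback, labeled by $i$ and the round number. The parity thus enters the cache at the following position, which is $2W-1$ positions before its next use. The walk positions needed by an update also lie within the last $2W$ positions. In the final round, the update steps emit their parities.

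The number of steps is at most $1+2W\lceil N/W\rceil\lceil R/W\rceil=O(NR/W)$. Each retained position is described by $O(\log^2N)$ bits. ∎
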